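# From Age of Actuated Information to Stabilization: A Test for Energy Harvesting Actuators and the Exact Battery Size It Needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear plant driven by several energy harvesting actuators. State packets and energy units arrive as independent Bernoulli processes, each actuation costs one stored unit, and one receiver coordinates the actuators. With finite batteries, the $p$th moment of the state can be kept bounded only if every unstable mode passes a test on an exponential moment of its Age of Actuated Information (AoAI). We show that the test is also sufficient when each battery holds $\nu$ units, where $\nu$ is the largest controllability index of a single actuator. For every $\nu\ge2$, no smaller size suffices for all plants. We then determine what smaller batteries achieve on periodic plants, for which a power of the system matrix is a multiple of the identity. If every mode is reached by at least $k\ge2$ actuators with a common harvesting rate, the least size that always makes the test sufficient is $\min\{\nu,\lceil(1-1/k)(\nu+1)\rceil\}$. With size $\beta<\nu$, the worst-case diversity order over these plants is exactly $\min\{k,\lfloor(\nu+1)/(\nu+1-\beta)\rfloor\}$.

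## I. Introduction

In goal-oriented communication, a packet is valued by the action it enables. Nikkhah, Ephremides, and Pappas [1] study an actuator that needs both data and an opportunity to act, such as a unit of harvested energy. The Age of Actuation (AoA) is the time since its last action, and the Age of Actuated Information (AoAI) is the age of the freshest data it has acted on. Both metrics are motivated by networked control. This raises a basic question: when do timely actions suffice to keep a plant under control?

The question is most pressing when there are several actuators, since redundancy is the usual protection against unreliable energy. If $k$ actuators can each correct a mode, the age of the last action on that mode grows only while all $k$ lack energy. One therefore expects the benefit of $k$ independent energy sources.

We show that this expectation is correct for sufficiently large batteries, and we find the exact size needed in the worst case. Below that size it can fail badly. A correction takes several actuations, and an actuator may run out of energy partway through. A shortage that moves among the actuators can then keep the plant unstable while affecting only a few of them at a time.

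### A. Related Work

AoA was introduced in [2]. Average AoA and AoAI are computed in [1], and AoA-optimal scheduling is studied in [3]. These works consider one actuator and do not model plant dynamics. The relation between the Age of Information (AoI) and the performance of a single control loop is studied in [4].

Critical loss probabilities for estimation and control over erasure links go back to [5], [6]. In those models, an unused transmission opportunity cannot be stored. The closest analogue of our test is the result of Gupta, Martins, and Baras [7] for two remote sensors, which compares the growth of each part of the plant with the probability of losing all sensors that observe it. Our test has this form on the actuator side. Periodic dynamics also play a special role in intermittent Kalman filtering [8]. Stability with an energy harvesting sensor is studied in [9]. Describing actuator redundancy through left eigenvectors rests on the Hautus criterion [10]; see [11] for actuator selection with faults. To our knowledge, the storage needed to exploit that redundancy has not been determined.

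Our proofs borrow three ideas. The moving shortage resembles the mobile faults that prevent distributed agreement [12]. The plant in our converse uses a real analogue of a folded Reed–Solomon code [13], together with a counting argument from list decoding. Our policy for small batteries revises its plans in the manner of a finite-injury priority argument [14].

### B. Contributions

- We give a test that is necessary for moment stabilization with any finite batteries, and sufficient for every plant when the batteries hold $\nu$ units. It is equivalent to a moment condition on the AoAI of each unstable mode.
- For periodic plants, we construct a policy that exploits up to $\lfloor(\nu+1)/(\nu+1-\beta)\rfloor$ redundant actuators with batteries of size $\beta<\nu$.
- We construct periodic plants of arbitrarily high redundancy on which no policy, linear or not, has a larger diversity order. This yields the exact worst-case battery sizes.

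## II. System Model

### A. The Plant and the Data

Time is slotted. A plant with state $x(n)\in\mathbb R^d$ and $m$ actuators evolves as

$$x(n+1)=Fx(n)+\sum_{j=1}^m G_ju_j(n)+w(n),\qquad x(0)=0. \tag{1}$$

The noise is i.i.d., zero-mean, and Gaussian with a positive definite covariance. The spectral radius of $F$ is $\rho$.

In slot $n$, a packet carrying $x(n)$ reaches the receiver with probability $\lambda_1\in(0,1]$. We write $\bar\lambda_1=1-\lambda_1$. Unlike in [1], the receiver may use a packet more than once.

### B. The Actuators and the Batteries

Each actuator has a battery of finite size $\beta\ge1$, initially empty. Let $\Lambda_{2,j}(n)$ indicate that actuator $j$ harvests a unit in slot $n$. This fails with probability $q_j\in(0,1)$. All arrivals and noise variables are independent. For a set $S$ of actuators, put $q_S=\prod_{j\in S}q_j$, with $q_\emptyset=1$.

Energy is stored before it is used. If $\alpha_j(n)\in\{0,1\}$ indicates an actuation, the battery level must satisfy

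$$B_j(n)=\min\{B_j(n-1)+\Lambda_{2,j}(n),\,\beta\}-\alpha_j(n)\ge0. \tag{2}$$

The input $u_j(n)$ is zero when $\alpha_j(n)=0$ and is unrestricted otherwise. In [1], a full battery can also spend a unit that arrives in the same slot. A battery of size $\beta$ under that convention lies between sizes $\beta$ and $\beta+1$ under (2).

A *policy* chooses the actuations and inputs in slot $n$ from all packets and harvests up to that slot. It may be nonlinear and randomized. For $p\ge1$, the system is *$p$-stabilizable* if some policy gives $\sup_n\mathbb E\|x(n)\|^p<\infty$.

### C. Index, Modes, and Redundancy

**Definition 1.** The *index* $\nu$ is the least positive integer such that

$$R_j=\operatorname{range}[G_j,FG_j,\dots,F^{\nu-1}G_j]$$

is $F$-invariant for every $j$. For a set $H$ of actuators, let $R_H=\sum_{j\in H}R_j$.

Thus $\nu\le d$, and $\nu$ consecutive actuations let an actuator produce any effect it can ever produce.

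**Definition 2.** A *mode* is a pair $(\mu,v)$ with $v\in\mathbb C^d\setminus\{0\}$ and $v^*F=\mu v^*$. The actuators that *reach* it form the set $S(v)=\{j:v^*G_j\ne0\}$.

By the Hautus criterion [10], $R_H=\mathbb R^d$ if and only if $H$ meets every $S(v)$.

**Definition 3.** The plant is *periodic* if $\rho>1$ and $F^P=\rho^P\,\mathrm{Id}$ for some integer $P\ge1$. Its *redundancy* is $k=\min_v|S(v)|$, the minimum being over all modes.

## III. Analytical Results

### A. The Test

Consider the conditions

$$\bar\lambda_1\rho^p<1\qquad\text{and}\qquad q_{S(v)}\,|\mu|^p<1\ \text{ for every mode }(\mu,v). \tag{3}$$

**Theorem 1.** For every plant (1) and every $p\ge1$:

(i) If the system is $p$-stabilizable for some finite $\beta$, then (3) holds.

(ii) If (3) holds and $\beta\ge\nu$, then the system is $p$-stabilizable.

*Proof.* See Appendix A.

### B. Batteries Smaller Than the Index

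For $1\le\beta<\nu$, define

$$L=\left\lfloor\frac{\nu+1}{\nu+1-\beta}\right\rfloor. \tag{4}$$

**Theorem 2.** Consider a periodic plant of index $\nu$, with $1\le\beta<\nu$ and $p\ge1$. If (3) holds and $q_S\rho^p<1$ for every set $S$ of $L$ actuators, then the system is $p$-stabilizable.

*Proof.* See Appendix B.

The next theorem shows that $L$ cannot be increased, however redundant the actuators are.

**Theorem 3.** For all integers $\nu\ge2$ and $k\ge1$, there are a matrix $F_0$ with $F_0^\nu=\mathrm{Id}$, vectors $G_1,\dots,G_m$, and a constant $K$ with the following properties.

(i) For every $\rho>1$, the plant with $F=\rho F_0$ is periodic, with index $\nu$ and redundancy $k$.

(ii) Let $1\le\beta<\nu$, $p\ge1$, and $q_j=q$ for all $j$. If $q^L\rho^p>K^p$, then this system is not $p$-stabilizable, even when $\lambda_1=1$.

*Proof.* See Appendix C.

### C. The Exact Battery Size

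**Corollary 1.** Fix $\nu\ge2$ and $p\ge1$.

(i) Test (3) is sufficient for all plants of index $\nu$ and all arrival probabilities if and only if $\beta\ge\nu$.

(ii) Let $k\ge2$. For periodic plants of index $\nu$ and redundancy $k$ with $q_j=q$, test (3) reads $\max\{\bar\lambda_1,q^k\}\rho^p<1$. It is sufficient for all such systems if and only if

$$\beta\ \ge\ \min\left\{\nu,\ \left\lceil\left(1-\frac1k\right)(\nu+1)\right\rceil\right\}. \tag{5}$$

*Proof.* For $\beta<\nu$, inequality (5) is equivalent to $L\ge k$. Sufficiency in both parts therefore follows from Theorems 1 and 2.

Suppose that $\beta<\nu$ and $L<k$. Take the plant of Theorem 3 with $\lambda_1=1$ and $q^k\rho^p=1/2$. Then (3) holds, but $q^L\rho^p=q^{L-k}/2>K^p$ for small $q$. This proves necessity in (ii). Taking $k=\nu+1$ proves it in (i). ∎

In (ii), and in the battery size quoted in the abstract, $k$ is the exact redundancy. A plant of larger redundancy has a weaker test, which may need a larger battery.

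To measure the loss below (5), fix a periodic plant of redundancy $k\ge1$, and let $\lambda_1=1$ and $q_j=q$. Rescale $F$, and let $\rho^*(q)$ be the supremum of the spectral radii that are $p$-stabilizable. By analogy with fading channels, define the *diversity order* as

$$\liminf_{q\to0}\ \frac{p\log\rho^*(q)}{\log(1/q)}.$$

**Corollary 2.** For $\beta\ge\nu$, the diversity order equals $k$. For $1\le\beta<\nu$, its minimum over periodic plants of index $\nu$ and redundancy $k$ equals $\min\{k,L\}$.

*Proof.* Theorem 1 gives $\rho^*\le q^{-k/p}$, with equality for $\beta\ge\nu$. For $\beta<\nu$, Theorem 2 gives $\rho^*\ge q^{-\min\{k,L\}/p}$, and the plant of Theorem 3 has $\rho^*\le Kq^{-L/p}$. ∎

**Remark 1.** If $\beta\le\nu/2$, then $L=1$, so redundancy may add no diversity at all. If $\beta=\nu-1$, then $L=\lfloor(\nu+1)/2\rfloor$, whatever the redundancy. One further unit removes the cap.

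**Remark 2.** The plant of Theorem 3 has $O(k\nu^5)$ actuators, and we do not optimize $K$. The theorem determines the exponent and the battery size, but not the exact stability boundary of that plant.

## IV. The Relation Between the AoAI and Stabilizability

As a reference, let every actuator spend each harvested unit at once, using the freshest packet. For a nonempty set $S$, let $A_S(n)$ and $AI_S(n)$ be the smallest AoA and AoAI among its members. As in [1], the AoA and the AoI $I(n)$ reset to $1$. Then

$$AI_S(n)=A_S(n)-1+I\big(n-A_S(n)+1\big).$$

In steady state, the AoA and AoI on the right are independent geometric variables with parameters $1-q_S$ and $\lambda_1$. The mean of $AI_S$ is $1/\lambda_1+1/(1-q_S)-1$, in agreement with [1, Theorem 2(ii)]. For $t\ge1$,

$$\mathbb E\,t^{AI_S}=\frac{\lambda_1(1-q_S)\,t}{(1-\bar\lambda_1t)(1-q_St)}$$

when both factors in the denominator are positive, and the expectation is infinite otherwise. Hence (3) holds if and only if every mode with $|\mu|\ge1$ is reached by some actuator and satisfies

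$$\mathbb E\,|\mu|^{\,p\,AI_{S(v)}}<\infty.$$

These reference ages do not depend on $\beta$. *They decide stabilizability for all plants of index $\nu$ precisely when the batteries hold at least $\nu$ units.*

## V. Numerical Results

### A. Diversity Against Battery Size

Table I evaluates Corollary 2 for $\nu=11$ and $k=20$. Most of the benefit of redundancy comes from the last unit of storage.

**Table I.** Worst-case diversity order of periodic plants with $\nu=11$ and $k=20$.

| Battery size $\beta$ | 1–5 | 6–7 | 8 | 9 | 10 | $\ge11$ |
|---|---|---|---|---|---|---|
| Diversity order | 1 | 2 | 3 | 4 | 6 | 20 |

### B. Two Actuators in the Plane

The loss already appears in dimension two. Let $F$ be $\rho$ times a quarter turn, with $G_1=(1,0)^{\mathsf T}$, $G_2=(1,1)^{\mathsf T}$, $\lambda_1=1$, and $q_1=q_2=q$. Here $\nu=k=2$, so for $\beta=2$ the exact condition is $q^2\rho^p<1$.

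Now let $\beta=1$. Work in the moving frame and remove the noise, as in Appendix C-C. Actuator 1 moves the state parallel to an axis, and actuator 2 moves it parallel to a diagonal. Every vector $y$ is at distance at least $\|y\|\sin(\pi/8)$ from both axes or from both diagonals. Thus one of the actuators cannot shrink $y$ by more than the factor $\sin(\pi/8)$.

Starting from empty batteries, suppose that the other actuator harvests nothing until this one has acted. Both batteries are then empty again, and the argument repeats. The pattern lasts $n$ slots with probability $q^n$, so stabilization is impossible if $q(\rho\sin(\pi/8))^p>1$.

For $p=2$, $\rho=8$, and $q=0.12$, we have $q^2\rho^2\approx0.92$ and $q\rho^2\sin^2(\pi/8)\approx1.12$. This plant is stabilizable with batteries of size two, but not with batteries of size one.

## VI. Conclusions

We showed that the AoAI of each unstable mode determines moment stabilizability once every battery can hold a complete correction of $\nu$ actuations. No smaller size works for all plants of index $\nu$. For periodic plants, we found the exact worst-case trade-off between battery size and diversity. The corresponding trade-off for nonperiodic plants with $\beta<\nu$ remains open, because our policy relies on input directions recurring.

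## Appendix A: Proof of Theorem 1

### A. Proof of Theorem 1(i)

Fix a mode and put $z(n)=v^*x(n)$. The real or the imaginary part of $v^*w(n)$ is a nondegenerate Gaussian. Hence, for every $\delta'>0$, there is $\delta>0$ such that

$$\Pr\big(|a+v^*w(n)|\le\delta\big)\le\delta'\qquad\text{for all }a\in\mathbb C. \tag{6}$$

*Data.* Suppose that $\bar\lambda_1\rho^p\ge1$, and take $|\mu|=\rho$. The last packet before slot $n$ arrives in slot $s$ with probability $\lambda_1\bar\lambda_1^{n-1-s}$. On that event, the inputs before slot $n$ do not depend on $w(s)$. Therefore $z(n)=\mu^{n-1-s}(a+v^*w(s))$ with $a$ independent of $w(s)$. Using (6) with $\delta'=1/2$ and summing over $0\le s<n$ gives $\mathbb E|z(n)|^p\ge n\lambda_1\delta^p/2$, which is unbounded.

*Energy.* Put $S=S(v)$ and $\theta=q_S$, and suppose that $\theta|\mu|^p\ge1$. If $S$ is empty, then $z(n)$ is Gaussian with unbounded variance. Assume that $S$ is nonempty, so that $\theta<1$.

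Let $\Pr_s$ be the law obtained by conditioning on a harvest in $S$ in slot $s-1$ and suppressing all later harvests in $S$. Splitting according to the last harvest in $S$ before slot $n$, causality gives

$$\mathbb E|z(n)|^p\ge(1-\theta)\sum_{s=1}^n\theta^{n-s}\,\mathbb E_s|z(n)|^p. \tag{7}$$

Under $\Pr_s$, the members of $S$ act at most $b=|S|\beta$ times from slot $s$ on. Fix $Q>0$ and integers $0=t_0<\dots<t_{b+1}$ with $t_{l+1}-t_l\ge Q\theta^{-t_l}$. For some $l$, the interval $[s+t_l,s+t_{l+1})$ contains no actuation by $S$ with probability at least $1/(b+1)$.

On that event, $z$ follows its uncontrolled evolution from time $s+t_l$. After $i\ge1$ steps, the uncontrolled value is $\mu^{i-1}(a+v^*w(s+t_l))$, with $a$ independent of $w(s+t_l)$. Apply (6) with $\delta'=1/(2b+2)$ to obtain

$$\mathbb E_s|z(s+t_l+i)|^p\ge\frac{\delta^p|\mu|^{p(i-1)}}{2b+2},\qquad 1\le i\le t_{l+1}-t_l.$$

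Since $\theta|\mu|^p\ge1$, it follows that for every $s$,

$$\sum_{t=1}^{t_{b+1}}\theta^t\,\mathbb E_s|z(s+t)|^p\ge\frac{\theta\delta^pQ}{2b+2}.$$

Averaging (7) over $n$ gives $\sup_n\mathbb E|z(n)|^p\ge(1-\theta)\theta\delta^pQ/(2b+2)$. As $Q$ is arbitrary, the supremum is infinite. ∎

### B. Reduction to One Block

A *block rule* of length $T$ controls the noiseless plant from a known state $z$ and empty batteries. Its inputs are linear in $z$. Its gains and actuation times depend only on the harvests seen so far in the block. Write $\Phi z$ for the state after $T$ slots, where $\Phi$ is a random matrix.

**Lemma 1.** Suppose that $\bar\lambda_1\rho^p<1$. Suppose also that, for some block rule, $\mathbb R^d$ is a direct sum of fixed $\Phi$-invariant subspaces, on each of which $\mathbb E\|\Phi\|^p<1$. Then the system is $p$-stabilizable.

*Proof.* Set $\hat x(0)=0$. Let $\hat x(n)=x(n)$ when a packet arrives, and otherwise propagate $\hat x$ by (1) without noise. The error is

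$$x(n)-\hat x(n)=\sum_{i=0}^{n-1}\mathbf 1\{\text{no packet in slots }n-i,\dots,n\}\,F^iw(n-1-i).$$

It is bounded in $L^p$, because $\sum_i\bar\lambda_1^{(i+1)/p}\|F^i\|<\infty$. Hence $\hat x$ obeys (1) with a disturbance that is bounded in $L^p$ and depends only on the noise and the data arrivals.

Apply the rule in successive blocks with $z=\hat x(iT)$. In each block, compute its decisions as if the batteries had started empty. This is feasible because (2) is monotone in the battery level. Then

$$\hat x((i+1)T)=\Phi_i\hat x(iT)+\zeta_i,$$

where the $\Phi_i$ are i.i.d. and independent of the $L^p$-bounded sequence $(\zeta_i)$. Products of the $\Phi_i$ decay geometrically in $L^p$, so Minkowski's inequality bounds $\hat x(iT)$ in $L^p$. A block has finitely many harvest patterns, so the bound extends to all slots. ∎

### C. Proof of Theorem 1(ii)

Write $\mathbb R^d=\bigoplus_rV_r$, where $V_r$ is the real generalized eigenspace for the eigenvalues of modulus $r$.

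Stay idle for $T-\nu$ slots, and let $H$ be the set of actuators that harvested at least $\nu$ units. Since $\beta\ge\nu$, they can act in each of the last $\nu$ slots and add any vector of $R_H$ to the final state. Use them to cancel the components of $F^Tz$ in those $V_r$ that lie in $R_H$. On $V_r$, the matrix $\Phi$ is then zero if $V_r\subseteq R_H$, and equals $F^T$ otherwise.

If $V_r\not\subseteq R_H$, the invariant subspace $R_H+\bigoplus_{r'\ne r}V_{r'}$ is proper, because $R_H=\bigoplus_{r'}(R_H\cap V_{r'})$. Its complex annihilator contains a left eigenvector. This gives a mode with $|\mu|=r$ and $S(v)\cap H=\emptyset$.

The events $\{j\notin H\}$ are independent and have probabilities $O(T^\nu q_j^T)$. On $V_r$, we have $\|F^T\|=O(T^dr^T)$. A union bound over the finitely many sets $S(v)$ gives

$$\mathbb E\big\|\Phi|_{V_r}\big\|^p=O\Big(T^{pd+m\nu}\max_{(\mu,v):\,|\mu|=r}\big(q_{S(v)}r^p\big)^T\Big).$$

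By (3), this tends to zero as $T\to\infty$. Lemma 1 completes the proof. ∎

## Appendix B: Proof of Theorem 2

### A. Arrays and Plans

Periodicity gives $\nu\le P$. For $0\le s<\nu$, put $C_{j,s}=F^{-s-1}\operatorname{range}G_j$. Since $F$ is invertible and $R_j$ is invariant, $\sum_sC_{j,s}=R_j$.

We construct a block rule that acts only in slots congruent to $0,\dots,\nu-1$ modulo $P$. Then

$$F^{-n}x(n)=z+\sum_{j,s}y_{j,s},\qquad y_{j,s}\in C_{j,s},$$

where the array $y$ is initially zero. One actuation of $j$ in a slot congruent to $s$ can give $y_{j,s}$ any value in $C_{j,s}$. We call this *writing* column $s$ of row $j$. A *plan* is an array $c$ with $z+\sum c_{j,s}=0$. The state is zero once $y$ equals a plan.

Let $h=\nu+1-\beta$. By (4), $Lh-1\le\nu$. We can therefore choose disjoint sets of columns $J_1,\dots,J_L$ with

$$|J_l|=h\ \text{ for }l<L,\qquad |J_L|=h-1.$$

Call a set $W$ of actuators *critical* if $|W|\ge L$ or $R_{W^c}\ne\mathbb R^d$. In the second case, $W$ contains some $S(v)$. All eigenvalues have modulus $\rho$, so the hypotheses give

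$$\theta\rho^p<1,\qquad\text{where }\theta=\max_{W\text{ critical}}q_W. \tag{8}$$

### B. The Rule

The rule keeps plans $c^1,c^2,\dots$, of which there are initially none. With plan $l$ it keeps a set $U_l$ of rows that still have to write that plan on $J_l$.

Whenever no step is in progress, let $W$ be the set of actuators whose batteries are not full after the current harvest. If $W$ is critical, idle for one slot. Otherwise perform a *step*, examining $l=1,2,\dots$ in order, with $X_l=U_1\cup\dots\cup U_{l-1}$:

1. If plan $l$ does not exist, create a plan $c^l$ that equals $y$ on the rows of $X_l$. Set $U_l=X_l^c$.
2. If $U_l$ is empty, *finish*. Every row outside $X_l$ writes $c^l$ on all columns outside $J_l$, and the rule stops.
3. If $U_l$ has a member outside $W$, the least such row writes $c^l$ on its next column of $J_l$. It leaves $U_l$ if that column was its last. Delete all plans above $l$ and end the step.
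4. Otherwise, proceed to $l+1$.

Every write spends a unit, even if the entry does not change. A step takes at most $P$ slots, including the wait for the right phase.

*The rule is well defined.* When level $l$ is reached, $U_1,\dots,U_{l-1}$ are nonempty, disjoint, and contained in $W$. Since $W$ is not critical, $R_{X_l^c}=\mathbb R^d$, so the plan in item 1 exists. We choose it by a fixed linear map of $(z,y)$ for each possible $X_l$. At level $L$, the bound $|W|\le L-1$ forces $W=X_L$, so item 4 cannot occur there.

*Finishing needs only stored energy.* While plan $l$ exists, no write has been made for a lower plan since its creation. Writes for higher plans avoid the columns $J_l$ and the rows $X_l\cup U_l$. Thus, when $U_l$ is empty, $y$ equals $c^l$ on the rows of $X_l$ and on the columns $J_l$ of all other rows.

If $l<L$, each of those other rows needs $\nu-h=\beta-1$ writes. It has written before, and every earlier write was made from a full battery. It therefore holds at least $\beta-1$ units. If $l=L$, each such row needs $\beta$ writes, and it is full because $W=X_L$.

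*The number of steps is bounded.* Let $n_l\le m\nu$ count the writes made for the current plan $l$, with $n_l=0$ if that plan does not exist. Each step that does not finish increases $(n_1,\dots,n_L)$ lexicographically. There are therefore at most $(m\nu+1)^L$ steps.

### C. The Moment Bound

Run the rule for $T$ slots. The array $y$ is a linear function of $z$. This function is determined by the sequence of choices made, regardless of their timing, and there are finitely many such sequences. Hence $\|\Phi\|\le C\rho^T$, with $C$ independent of $T$. If the rule has finished, $\Phi=0$.

Call a slot *dry* if the rule idled in the preceding slot and no member of that slot's set $W$ now harvests. Given the past, a slot is dry with probability at most $\theta$.

The steps occupy a bounded number of slots. Also, if an idle slot is followed by a slot that is not dry, a unit is stored. The number of stored units is at most $m\beta$ plus the number of writes. Consequently there is $N_0$, independent of $T$, such that an unfinished block has at least $T-N_0$ dry slots. For $T\ge N_0$,

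$$\mathbb E\|\Phi\|^p\le C^p\rho^{pT}\binom{T}{N_0}\theta^{T-N_0}.$$

This tends to zero by (8), and Lemma 1 applies. ∎

## Appendix C: Proof of Theorem 3

### A. The Plant

Choose an odd integer $\kappa$ with $(k-1)\nu\le\kappa<k\nu$, and put

$$M=\nu^2\kappa,\qquad M'=(\nu+2)M,\qquad m=(\nu+1)M'+(\nu+1)^2\kappa.$$

Place $m\nu$ equally spaced *cells* on a circle. Let $\mathcal C\subset\mathbb R^{m\nu}$ consist of the samples of real trigonometric polynomials of degree at most $(\kappa-1)/2$. We call its elements *codewords*.

A nonzero polynomial of this kind has fewer than $\kappa$ zeros on the circle. Restriction to any $\kappa$ cells is therefore an isomorphism from $\mathcal C$ onto $\mathbb R^\kappa$. In particular, there is $C\ge1$ such that

$$\|c\|_\infty\le C\max_{i\in Z}|c_i|\qquad\text{for all }c\in\mathcal C\text{ and all }|Z|\ge\kappa. \tag{9}$$

The state space is $\mathbb R^{m\nu}/\mathcal C$, with norm $\|[y]\|=\min_{c\in\mathcal C}\|y-c\|_\infty$. Let $F_0$ be rotation by $m$ cells. It preserves $\mathcal C$, is an isometry, and satisfies $F_0^\nu=\mathrm{Id}$. Let $G_j$ be the class of the unit vector at cell $j$. The cells $j,j+m,\dots,j+(\nu-1)m$ form *row* $j$.

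No nonzero codeword is supported on one row, so the index is $\nu$. The actuators outside a set $S$ span the state space exactly when a codeword can take arbitrary values on the rows of $S$. This holds exactly when $|S|\nu\le\kappa$, that is, when $|S|<k$. The redundancy is therefore $k$, which proves (i).

### B. Secure Configurations

A *configuration* is a vector $y\in\mathbb R^{m\nu}$ together with battery levels $e_j\in\{0,\dots,\beta\}$. A *write* in row $j$ changes at most one of its cells and lowers $e_j$ by one.

Fix a tolerance $\varepsilon>0$. A codeword $c$ *matches* cell $i$ if $|y_i-c_i|\le\varepsilon$. Its *weight* in row $j$ is the number of cells of that row that it does not match. We say that:

- row $j$ *blocks* $c$ if this weight exceeds $e_j$;
- row $j$ is *heavy* for $c$ if this weight exceeds $\beta$, in which case it also blocks $c$;
- $c$ is *close* if it has at most $M$ heavy rows.

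The configuration is *$(\varepsilon,D)$-secure* if $|D|\le L$ and every close codeword is blocked by a row of $D$. Security persists when $\varepsilon$ is decreased. It implies $\|[y]\|>\varepsilon$, since every codeword is then blocked by some row.

**Lemma 2.** There is $\gamma\in(0,1)$, depending only on $\nu$ and $\kappa$, with the following property. Start from an $(\varepsilon_0,D)$-secure configuration. Apply any sequence of writes, and of harvests by rows outside $D$. Call a write a *renewal* if the configuration just after it is $(\gamma\varepsilon_0,D')$-secure for some $D'$. Then $\|[y]\|>\gamma\varepsilon_0$ up to and including the first renewal, or forever if there is none.

*Proof.* Let $y^0$ be the initial vector.

*Step 1: a gap in scale.* Put $\Gamma=2C(4C+1)+1$ and $\gamma=\Gamma^{-(2^{m\nu}+1)}$. As $Z$ ranges over the nonempty sets of cells, the quantity

$$\Delta(Z)=\min_{c\in\mathcal C}\max_{i\in Z}|y^0_i-c_i|$$

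takes fewer than $2^{m\nu}$ values. We can thus choose $\varepsilon\in[\gamma\varepsilon_0,\varepsilon_0/\Gamma]$ so that no value lies in $(\varepsilon,\Gamma\varepsilon]$. Put $\eta=(4C+1)\varepsilon\le\varepsilon_0$.

Call a codeword a *candidate* if it has at most $M'$ heavy rows for $y^0$ at tolerance $\varepsilon$. Since $\beta<\nu$, every row that is not heavy contains a match. A candidate therefore matches at least $m-M'\ge\kappa$ cells.

Let $c,c'$ be candidates with $\|c-c'\|_\infty\le(\Gamma-1)\varepsilon=2C\eta$, and let $Z$ be the union of their matched cells. Then $\Delta(Z)\le\Gamma\varepsilon$, and hence $\Delta(Z)\le\varepsilon$. By (9), a codeword attaining $\Delta(Z)$ lies within $2C\varepsilon$ of both $c$ and $c'$. Thus the distance between two candidates is either at most $4C\varepsilon$ or greater than $2C\eta$.

*Step 2: a short list.* Consider candidates at pairwise distances greater than $4C\varepsilon$. By Step 1 and (9), any two of them are within $2\eta$ of each other on fewer than $\kappa$ cells. Call a row *mixed* if it contains such a cell for some pair. In an unmixed row, these codewords match disjoint sets of cells at tolerance $\eta$, whatever $y$ is.

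There cannot be $\nu+1$ such candidates. Otherwise, by the choice of $m$, some row would be unmixed and initially heavy for none of them. That row would contain $\nu+1$ distinct matched cells.

Fix a maximal family $c^1,\dots,c^s$, so that $s\le\nu$, and call it the *list*. It has fewer than $M$ mixed rows. From now on, weights of list members are measured at tolerance $\eta$.

Every candidate $c$ lies within $4C\varepsilon$ of a list member $c^a$. At all times and in every row,

$$\text{weight of }c^a\text{ at tolerance }\eta\ \le\ \text{weight of }c\text{ at tolerance }\varepsilon. \tag{10}$$

Since $\eta\le\varepsilon_0$, each list member initially either is blocked by a row of $D$ or has more than $M$ heavy rows.

*Step 3: induction over the writes.* We prove that, up to and including the first renewal:

(a) every list member is blocked by some row;

(b) at most $(\nu+1)M$ distinct rows have been written.

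We also prove that, just after each earlier write in an unmixed row $j$:

(c) no list member has weight exactly $\beta$ in row $j$;

(d) row $j$ is heavy for some close list member.

Assume that the first $t-1$ writes are not renewals, and that those in unmixed rows satisfy (c) and (d). We first verify (a) and (b) at all times through the $t$th write.

A row of $D$ that blocks a list member keeps blocking it. Indeed, the row does not harvest, and a write lowers its battery by one and the weight by at most one. Every other list member starts with at least $M+1$ heavy rows, at least two of which are unmixed. By (c), an unmixed row that is heavy for a list member stays heavy during the first $t-1$ writes. The $t$th write affects only one row. This proves (a).

Assign each unmixed row written during the first $t-1$ writes to a list member supplied by (d) at the first write in that row. The row stays heavy for that member. When the last row is assigned to a given member, that member is close, so at most $M$ rows are assigned to it. This accounts for at most $\nu M$ rows. Adding the mixed rows and the row of the $t$th write proves (b).

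By (b), every codeword that is close at tolerance $\varepsilon$ had at most $M+(\nu+1)M=M'$ heavy rows initially. It is therefore a candidate. By (10), the $t$th write is a renewal whenever at most $L$ rows suffice to block all close list members.

Suppose now that the $t$th write is in an unmixed row $j$ and is not a renewal. Put $h=\nu+1-\beta$. After the write, $e_j\le\beta-1$. Each list member not blocked by row $j$ thus matches at least $h$ of its cells. Let $r$ be the number of such members.

If (c) fails, a further member matches $h-1$ cells of row $j$. Disjointness gives $rh+h-1\le\nu$, so $r+1\le L$. By (a), row $j$ and one row for each of those $r$ members block the whole list. The write is then a renewal, a contradiction.

If (c) holds and (d) fails, every close list member has weight at most $\beta-1$ in row $j$. Each matches at least $h$ cells there, so there are at most $\lfloor\nu/h\rfloor\le L$ of them. One blocking row for each again gives a renewal. This completes the induction.

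*Step 4: the norm.* Suppose that $\|y-c\|_\infty\le\varepsilon$ for some codeword $c$ during this period. Then $c$ is close, and hence a candidate by (b). By (10), some list member has weight zero in every row, contradicting (a). Therefore $\|[y]\|>\varepsilon\ge\gamma\varepsilon_0$. ∎

### C. Proof of Theorem 3(ii)

Fix any policy. Since $\rho>1$, the series $\sum_{i\ge0}F^{-i-1}w(i)$ converges to a nondegenerate Gaussian vector. Let $y(0)\in\mathbb R^{m\nu}$ represent it. Define $y(n)$ by adding each input at the corresponding rotated cell, so that

$$[y(n)]=[y(0)]+\sum_{i<n}\sum_jF^{-i-1}G_ju_j(i).$$

Each actuation of $j$ is then a write in row $j$. Moreover,

$$F^n[y(n)]-x(n)=\sum_{i\ge n}F^{n-i-1}w(i)$$

is bounded in $L^p$. It suffices to show that $\rho^{pn}\,\mathbb E\|[y(n)]\|^p$ is unbounded.

Condition on all the noise, all the data arrivals, and the randomization of the policy. The harvests keep their law, and the policy becomes a causal function of them.

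Almost surely, no codeword equals $y(0)$ on $\kappa+1$ cells. Choose $\varepsilon_0\in(0,1)$ smaller than $\Delta(Z)$, computed for $y(0)$, for every $|Z|=\kappa+1$. At this tolerance, every codeword has at least $m-\kappa>M$ heavy rows. The initial configuration is therefore $(\varepsilon_0,\emptyset)$-secure.

In each slot, process the harvests first and then the writes in order of $j$. At each renewal, multiply the tolerance by $\gamma$, replace $D$ by the first suitable $D'$ in a fixed order, and apply Lemma 2 afresh.

The set $D$ at the start of a slot has at most $L$ members and is determined by the earlier harvests. With conditional probability at least $q^{Ln}$, no member of the current set $D$ harvests in any of the first $n$ slots. These slots contain at most $mn$ writes, and hence at most $mn$ renewals. On this event, Lemma 2 gives $\|[y(n)]\|>\gamma^{mn+1}\varepsilon_0$. Removing the conditioning,

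$$\rho^{pn}\,\mathbb E\|[y(n)]\|^p\ \ge\ \gamma^p\,\mathbb E[\varepsilon_0^p]\,\big(q^L\rho^p\gamma^{mp}\big)^n.$$

With $K=\gamma^{-m}$, the right side diverges whenever $q^L\rho^p>K^p$. ∎
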